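# Limits to Rounding for Scheduling with Few Processing Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of $n$ jobs is to be divided among $m$ unrelated parallel machines so as to minimize the makespan. All processing times come from a fixed finite set $S$ of positive integers with largest element $t$; in particular, no assignment is forbidden. The rounding theorem of Lenstra, Shmoys, and Tardos yields, in polynomial time, a schedule that exceeds the optimum by at most $t$.

We prove that, unless $P=NP$, this error is asymptotically best possible even when all processing times are nearly equal. For every $\epsilon>0$ there is a constant $C$ such that, for all sufficiently large $t$, it is $NP$-hard to achieve absolute error $(1-\epsilon)t$ for $S=\{t-C-1,\,t-C,\,t\}$. The proof rests on a theorem about the difficulty of concentrating a network flow on designated arcs.

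Three values are needed for this: for any two processing times we give a polynomial algorithm with absolute error at most $9t/10$. We also determine the attainable error, up to an absolute constant factor, for every $S$. Either $S\subseteq\{t/2,t\}$, where the problem is known to be polynomially solvable, or it is $NP$-hard to achieve absolute error $t/30$.

## 1. INTRODUCTION

A rounding theorem converts a fractional solution of a linear program into an integral one that violates the constraints by a bounded amount. Simple examples often show that no rounding of that program can do better. Such examples leave open whether some other polynomial algorithm can do better, and whether it helps if the coefficients are few in number or close together. We study these questions for the rounding theorem of Lenstra, Shmoys, and Tardos [1987].

In the underlying scheduling problem, each of $n$ jobs must be placed on one of $m$ machines, and job $j$ occupies machine $i$ for $p_{ij}$ time units. The *load* of a machine is the total time of its jobs, and the *makespan*, which is to be minimized, is the largest load. We fix a finite set $S$ of positive integers, write $t=\max S$, and consider the instances in which every $p_{ij}$ belongs to $S$. An algorithm has *absolute error* $g$ if its makespan never exceeds the optimum by more than $g$.

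Lenstra, Shmoys, and Tardos showed that absolute error $t$ can be achieved in polynomial time. They also showed that the optimum can be found in polynomial time if $S\subseteq\{t/2,t\}$, and that finding it is $NP$-hard for every other $S$. For coprime processing times, their reduction separates a makespan $d$ from $d+1$. The attainable error was thus left anywhere between $1$ and $t$.

Later work has concentrated on the worst-case ratio, for which the same paper gave an upper bound of $2$ and, unless $P=NP$, a lower bound of $3/2$. Shchepin and Vakhania [2005] improved the upper bound to $2-1/m$. Azar, Panigrahi, and Vardi [2026] recently ruled out every constant ratio below $2$ under the Almost-Exponential Time Hypothesis, using processing times in $\{1,q,\infty\}$. Their instances rely on forbidden assignments. If $\infty$ is replaced by a number large enough to keep those assignments useless, the gap is less than half of the largest processing time. Under $P\ne NP$, the largest fraction of the largest processing time that we have found in the literature is $1/3$, which comes from the original reductions.

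There were reasons to hope that instances without large entries are easier. For identical machines, Buchem, Rohwedder, Vredeveld, and Wiese [2020] achieve absolute error $\epsilon t$ for every fixed $\epsilon>0$. Moreover, if all $p_{ij}$ are nearly equal, then any job can take the place of any other at almost no cost.

Our main result is that nearly equal processing times already force the full error of the rounding theorem. For every $\epsilon>0$ there is a $C$ such that, for all large $t$, absolute error $(1-\epsilon)t$ is $NP$-hard to achieve for $S=\{t-C-1,t-C,t\}$. After scaling, these instances are arbitrarily small perturbations of unit jobs on identical machines. Their makespan is a large multiple of $t$, so the result does not raise the lower bound on the worst-case ratio.

The proof goes through a statement about single-commodity flows. Even if a network has a flow that saturates $k$ of its designated arcs, it is $NP$-hard to fill more than $\delta k$ of these arcs to a fraction $\delta$ of their capacity, for any fixed $\delta>0$. Label cover has been encoded by flows before, for instance by Chakrabarty, Chekuri, Khanna, and Korula [2010], and our layers follow the multilayered construction of Dinur, Guruswami, Khot, and Regev [2005]. The added difficulty is that a flow chooses its own routes, and may crowd into a small part of the network and use all labels there. We handle this by making each step between layers much more sound than all subsequent steps.

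Two processing times behave differently. For this case Vakhania, Hernandez, and Werner [2014] obtained absolute error $t$ by linear programming. We give a polynomial algorithm with absolute error $9t/10$, and show that the constant cannot be brought below $1/e$ unless $P=NP$.

Finally, we strengthen the classification of Lenstra, Shmoys, and Tardos. For every $S$ that they proved $NP$-hard, it is $NP$-hard to come within $t/30$ of the optimum. Hence, unless $P=NP$, their rounding theorem is optimal up to an absolute constant factor in every case that cannot be solved exactly.

## 2. A SATURATION THEOREM

We begin with the statement about flows. A *network* is an acyclic directed graph with arc capacities, a set of *sources* that no arc enters, and an equally large, disjoint set of *sinks* that no arc leaves. All other nodes are *inner* nodes. A *flow* is a nonnegative function on the arcs that respects the capacities and is conserved at the inner nodes.

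**THEOREM 1 (SATURATION THEOREM).** *For every $\delta\in(0,1)$ there are an integer $\Delta$ and a polynomial algorithm that transforms a 3-CNF formula into a network, a set of node-disjoint arcs of capacity $1$ called gates, and a positive integer $k$, with the following properties.*

*(a) All capacities are multiples of $1/\Delta$ and at most $1$. Every node has degree at most $\Delta$, every path has at most $\Delta$ arcs, and there are at most $\Delta k$ nodes.*

*(b) If the formula is satisfiable, there is a flow, with values that are multiples of $1/\Delta$, in which every source emits $1$, every sink absorbs $1$, and $k$ gates carry $1$.*

*(c) If the formula is unsatisfiable, then in every flow at most $\delta k$ gates carry $\delta$ or more.*

A *label cover instance* consists of a bipartite graph $(U,V,E)$, alphabets $A$ and $B$, and a map $\pi_{uv}:A\to B$ for each edge $uv$. A labeling of $U$ from $A$ and of $V$ from $B$ *satisfies* $uv$ if $\pi_{uv}$ takes the label of $u$ to the label of $v$. We use the PCP theorem [Arora and Safra 1998; Arora, Lund, Motwani, Sudan, and Szegedy 1998] and the parallel repetition theorem [Raz 1998] in the following form.

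**LEMMA 1.** *For every $s>0$ there are an integer $D$ and a polynomial algorithm that transforms a 3-CNF formula into a label cover instance with a $D$-regular graph, $|U|=|V|$, and $|A|,|B|\le D$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $s$ of them.*

The usual instances, obtained by $\ell$-fold repetition from the 3SAT-5 formulas of Feige [1998], have degree $3^\ell$ on $U$, degree $5^\ell$ on $V$, and alphabets of sizes $7^\ell$ and $2^\ell$. To get the form above, replace each vertex by as many copies as its degree and each edge by a complete bipartite graph, so that $D=15^\ell$. Choosing a random copy of each vertex shows that the largest satisfiable fraction of edges is unchanged.

*Proof of Theorem 1.* Let $h=\lceil 3/\delta^2\rceil$. For $i=h,h-1,\dots,1$, in this order, define
$$Q_i=D_{i+1}\cdots D_h,\qquad K_i=\frac{hQ_i^2}{\delta},\qquad s_i=\frac{\delta^2}{4hK_i^2},$$
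where $Q_h=1$, and let $D_i$ be the integer that Lemma 1 provides for $s_i$. These numbers depend only on $\delta$. Apply Lemma 1 to the given formula once for each $s_i$. Let the $i$th instance have graph $(U_i,V_i,E_i)$ and alphabets $A_i,B_i$.

The network has layers $0,\dots,h$. The *sites* and the *labels* of layer $i$ are the elements of
$$V_1\times\dots\times V_i\times U_{i+1}\times\dots\times U_h\quad\text{and}\quad B_1\times\dots\times B_i\times A_{i+1}\times\dots\times A_h,$$
respectively. Every layer has the same number $N$ of sites. A site $u$ of layer $i-1$ and a site $w$ of layer $i$ are *adjacent* if they agree outside coordinate $i$ and $u_iw_i\in E_i$. For such a pair and a label $\alpha$ of layer $i-1$, let $\pi_{uw}(\alpha)$ be the label obtained by applying the map of the edge $u_iw_i$ to coordinate $i$.

The nodes and arcs are as follows.

- For each site $w$ and each label $\beta$ of its layer there is a gate $[w,\beta]$, with its own tail and head.
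- For each adjacent pair $u,w$ in layers $i-1,i$ and each label $\beta$ of layer $i$ there is a node $(u,w,\beta)$. An arc of capacity $1/D_i$, called a *channel*, leads from it to the tail of $[w,\beta]$.
- For each such pair and each label $\alpha$ of layer $i-1$, an arc of capacity $1/D_i$ leads from the head of $[u,\alpha]$ to $(u,w,\pi_{uw}(\alpha))$.
- Each site of layer $0$ has a source, with arcs of capacity $1$ to the tails of its gates.
- Each site of layer $h$ has a node that receives arcs of capacity $1$ from the heads of its gates. A single arc of capacity $1$ leads from this node to a sink of its own.

Put $k=(h+1)N$. The number $N$ is polynomial in the size of the formula, and (a) holds if $\Delta$ is a sufficiently large multiple of $D_1\cdots D_h$.

If the formula is satisfiable, take a labeling that satisfies all edges in each of the $h$ instances. Together they give every site a label. Send one unit through the corresponding gate of every site, and send $1/D_i$ between the chosen gates of every adjacent pair in layers $i-1,i$. By regularity this extends to a flow as in (b).

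Now suppose that the formula is unsatisfiable. Take any flow and decompose it into source-sink paths. Their total value is at most $N$, and each path passes through one gate of every layer. Call a gate *heavy* if it carries at least $\delta$. Call it *live* if it is heavy or a heavy gate can be reached from it in the network.

We first show that a site $w$ of layer $i\ge1$ has at most $K_i$ live gates. Let $j\ge i$. From a site of layer $j$ at most $Q_j$ sinks can be reached, so that site has at most $Q_j/\delta$ heavy gates. From $w$ at most $Q_i/Q_j$ sites of layer $j$ can be reached. A gate $[w',\beta']$ of layer $j$ can be reached from $[w,\beta]$ only if $\beta$ and $\beta'$ agree outside coordinates $i+1,\dots,j$, which leaves at most $Q_i$ choices for $\beta$. Thus layer $j$ accounts for at most $Q_i^2/\delta$ live gates at $w$. Summing over $j$ gives the bound.

Call a gate of layer $i-1$ *linked* if at least $\delta/2$ units of its flow proceed to live gates of layer $i$. The flow from a site $u$ of layer $i-1$ to such gates uses at most $D_iK_i$ channels, whose total capacity is at most $K_i$. Hence $u$ has at most $2K_i/\delta$ linked gates. Furthermore, each arc that leaves the head of a linked gate $[u,\alpha]$ has capacity $1/D_i$. Therefore $[w,\pi_{uw}(\alpha)]$ is live for at least a fraction $\delta/2$ of the $D_i$ sites $w$ of layer $i$ adjacent to $u$.

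Fix all coordinates except the $i$th. The sites of layers $i-1$ and $i$ with these coordinates form a copy of $(U_i,V_i,E_i)$. Let $\phi$ be the fraction of its sites in layer $i-1$ that have a linked gate. Label each of these with the $i$th coordinate of the label of one of its linked gates. Label each site of layer $i$ that has a live gate with the $i$th coordinate of the label of a uniformly random live gate. Label the other sites arbitrarily. The expected fraction of satisfied edges is at least $\phi\delta/(2K_i)$, so $\phi\le 2K_is_i/\delta$. This holds for every choice of the fixed coordinates. Layer $i-1$ therefore contains at most
$$\frac{2K_is_i}{\delta}\cdot N\cdot\frac{2K_i}{\delta}=\frac Nh$$
linked gates, and there are at most $N$ linked gates in all.

Consider finally a heavy gate that is not linked; this includes the heavy gates of layer $h$. It is the last heavy gate on paths of total value at least $\delta/2$, so there are at most $2N/\delta$ such gates. The number of heavy gates is thus at most $N+2N/\delta\le 3N/\delta\le\delta k$. □

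## 3. NEARLY EQUAL PROCESSING TIMES

We say that $g$ is a *hard gap* for $S$ if, given an instance with all $p_{ij}\in S$ and a deadline $d$, it is $NP$-hard to distinguish between the following cases:

(1) some schedule has makespan at most $d$;

(2) every schedule has makespan greater than $d+g$.

If so, no polynomial algorithm has absolute error $g$ for $S$, unless $P=NP$.

In the next reduction, machines play the role of nodes and jobs play the role of units of flow. A machine has room for an extra job only if it is the head of a gate that carries substantial flow. Any one job can be moved anywhere almost for free, but too few jobs can be moved in this way to disturb the flow.

**THEOREM 2.** *For every $\epsilon\in(0,1)$ there is an integer $C$ such that, for every sufficiently large integer $t$, the number $(1-\epsilon)t$ is a hard gap for $\{t-C-1,\,t-C,\,t\}$. The deadline can be chosen to depend only on $\epsilon$ and $t$.*

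*Proof.* Apply Theorem 1 with $\delta=\epsilon/4$. Let $C=\lceil12\Delta^2/\delta\rceil$ and fix an integer $t\ge 2(C+\Delta)/\epsilon$. Let $L$ be the multiple of $\Delta$ with $t\le L<t+\Delta$, and put
$$b=t-C,\qquad K=(\Delta+1)L,\qquad d=Kb.$$
For a node $v$, let $o_v$ be the total capacity of the arcs leaving it. Let $\sigma_v$ be $1$ for a source, $-1$ for a sink, and $0$ for an inner node.

There is one machine for each node, so that $m\le\Delta k$. There are three kinds of jobs.

- An arc of capacity $u$ has $Lu$ *arc jobs*. They take time $b$ on the tail and on the head of the arc, except that the jobs of a gate take time $b-1$ on its head.
- A node $v$ has $K-L(o_v-\sigma_v)\ge0$ *filler jobs*, which take time $b$ on $v$.
- There are $k$ *dummy jobs*.

Every processing time not yet specified equals $t$. Since $\sum_v\sigma_v=0$, the number of jobs is $mK+k$.

Suppose that the formula is satisfiable, and let $x$ be the flow in Theorem 1(b). Put $Lx_a$ of the jobs of arc $a$ on its head and the others on its tail. Put the filler jobs on their own nodes. Every machine now has $K$ jobs and load at most $d$. The heads of the $k$ saturated gates have load $d-L\le d-t$, so each can take a dummy job. The makespan is at most $d$.

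Conversely, consider a schedule with makespan at most $d+(1-\epsilon)t$. No machine has more than $L$ jobs of length $b-1$. A machine with $K+2$ or more jobs would have load at least
$$d+2b-L>d+t-2C-\Delta\ge d+(1-\epsilon)t.$$
So the number $n_v$ of jobs on machine $v$ is at most $K+1$, and it equals $K+1$ for at least $k$ machines. Each of these must have at least
$$b-(1-\epsilon)t=\epsilon t-C\ge 2\delta L$$
jobs of length $b-1$. Let $y_a$ be the number of jobs of arc $a$ that are on its head. Then $y/L$ respects the capacities, and $y_a/L\ge2\delta$ for at least $k$ gates. It remains to turn $y/L$ into a flow.

Let $F$ be the number of jobs that are processed for $t$ time units. The total load is at least $mKb+CF-mL$ and at most $m(Kb+L)$. Hence $F\le 2mL/C$.

Among these $F$ jobs, let $f_v$ count those that are on machine $v$. Let $g_v$ count those that are filler jobs of $v$ or jobs of arcs leaving $v$. For an inner node $v$, counting its jobs gives
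$$n_v=K+y^{\rm in}(v)-y^{\rm out}(v)+f_v-g_v,$$
where $y^{\rm in}(v)$ and $y^{\rm out}(v)$ are the sums of $y$ over the entering and the leaving arcs. Consequently
$$y^{\rm in}(v)-y^{\rm out}(v)\le 1+g_v,\qquad y^{\rm out}(v)-y^{\rm in}(v)\le (K+1-n_v)+f_v.$$
Both right-hand sides are nonnegative, and each sums to at most $m+F$ over all nodes.

As the network is acyclic, $y$ is a sum of unit paths, where the number of paths that start or end at a node is its net outflow or net inflow. Delete the paths that start or end at an inner node; there are at most $2(m+F)$ of them. What remains, divided by $L$, is a flow. Each deleted path contains at most $\Delta$ gates. Since $L\ge C$, the number of gates that lose more than $\delta L$ units is at most
$$\frac{2\Delta(m+F)}{\delta L}\le\frac{6\Delta m}{\delta C}\le\frac{6\Delta^2k}{\delta C}\le\frac k2.$$
Thus at least $k/2>\delta k$ gates carry $\delta$ or more in this flow. By Theorem 1(c), the formula is satisfiable. □

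Letting $t$ grow gives the following consequence.

**COROLLARY 1.** *Unless $P=NP$, there is no $\epsilon>0$ for which a polynomial algorithm has absolute error $(1-\epsilon)\max_{i,j}p_{ij}$. This remains true for instances with three distinct processing times, the largest of which is at most $1+\epsilon$ times the smallest.*

## 4. TWO PROCESSING TIMES

We next show that Theorem 2 has no analogue for two values. Let $S=\{p,q\}$ with $p<q$. Call an assignment of a job to a machine *short* if it takes time $p$. A machine with $c$ jobs, $a$ of them short, has load $qc-(q-p)a$. The problem is therefore to distribute the short assignments so as to create as many places for jobs as possible.

We use standard facts about submodular functions [Schrijver 2003]. Let $M$ be the set of machines, and write $x(X)=\sum_{i\in X}x_i$. Let $f$ be an integer-valued submodular function on the subsets of $M$ with $f(\emptyset)=0$. A *base* is an integer vector $a$ with $a(X)\le f(X)$ for all $X$ and $a(M)=f(M)$. Every integer vector that satisfies the inequalities is dominated by a base. Testing the inequalities, finding such a base, and minimizing a submodular function all take polynomial time.

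**LEMMA 2.** *Let $f$ be as above, computable in polynomial time, with $|f(X)|\le n$ for all $X$. Let $\theta$ and $\eta\in(0,1)$ be rational. In time polynomial in $m$, $n$, and the sizes of $\theta$ and $\eta$, one can find a base $a$ such that every base $a^*$ satisfies*
$$\sum_{i\in M}\lfloor\theta+\tfrac9{10}+\eta a_i\rfloor\ \ge\ \sum_{i\in M}\lfloor\theta+\eta a^*_i\rfloor .$$

*Proof.* We may assume that $\eta\le1/2$. Indeed, $\lfloor z+\eta a_i\rfloor=a_i+\lfloor z+(1-\eta)(-a_i)\rfloor$ for every $z$, the sum $a(M)$ is constant, and the vectors $-a$ are the bases of the submodular function $f(M\setminus X)-f(M)$.

Put $\theta'=\theta+9/10$. For an integer vector $c$, define
$$x_i=\lceil (c_i-\theta')/\eta\rceil,\qquad r_i=\eta x_i-(c_i-\theta')\in[0,\tfrac12),$$
$$s(X)=\eta\,(f(X)-x(X)),\qquad w(X)=s(X)+r(X)=\eta f(X)-c(X)+\theta'|X|.$$
Both $s$ and $w$ are submodular. Call $c$ *feasible* if $s(X)\ge0$ for all $X$. In that case a base $a\ge x$ exists, and $\lfloor\theta'+\eta a_i\rfloor\ge c_i$ for all $i$.

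Let $a^*$ maximize the right-hand side in the lemma, and put $c_i^*=\lfloor\theta+\eta a_i^*\rfloor$. It suffices to find a feasible $c$ with $c(M)\ge c^*(M)$. From $a^*(X)\le f(X)$ we get
$$w(X)\ge\tfrac9{10}|X|+c^*(X)-c(X).\tag{1}$$

For feasible $c$, call machine $i$ *blocked* if raising $c_i$ by one destroys feasibility. The raise increases $x_i$ by $\lceil(1-r_i)/\eta\rceil$, and $s(X)/\eta$ is an integer. A blocked machine $i$ therefore lies in a set $X$ with $s(X)+r_i<1$. Being nonnegative and submodular, $s$ is subadditive. Taking unions, we see that every set $T$ of blocked machines lies in a set $Y$ with $s(Y)+r(T)\le|T|$, and hence with
$$w(Y)\le|T|+\tfrac12|Y\setminus T|.\tag{2}$$
The same holds when $f$ is restricted to the subsets of a part of $M$.

The algorithm starts from the feasible vector with all $c_i=\lfloor\theta'-2\eta n\rfloor$ and repeats four steps.

1. Raise coordinates of $c$, one unit at a time, until every machine is blocked.
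2. Find a set $Z$ that minimizes $w(Z)-\frac45|Z|$, and let $W=M\setminus Z$.
3. Keep only the constraints for subsets of $W$. Visit each $i\in W$ once, and raise $c_i$ by one if these constraints permit it. Let $I$ be the set of machines raised.
4. Reset $c_i$ to $\lfloor\theta'-2\eta n\rfloor$ for all $i\in Z$. Then $x_i\le-2n$ on $Z$, so all constraints hold again. Raise coordinates in $Z$ until every machine of $Z$ is blocked.

If Steps 3 and 4 together fail to increase $c(M)$, the algorithm stops and returns the vector it had after Step 1. A feasible vector has $c_i\le\theta'+\eta n$, so there are $O(mn)$ rounds, each of which takes polynomial time.

Let $c,r,s,w$ refer to the end of Step 1, and suppose that $c(M)<c^*(M)$. We show that Steps 3 and 4 increase $c(M)$. By the choice of $Z$,
$$w(Z)\le\tfrac45|Z|,\qquad w(Z\cup Y)\ge w(Z)+\tfrac45|Y|\quad\text{for } Y\subseteq W.\tag{3}$$
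For $i\in W$, take $X\ni i$ with $s(X)+r_i<1$, and let $Y=X\setminus Z$. Subadditivity gives
$$w(Z\cup Y)-w(Z)\le s(X)+r(Y)<1+\tfrac12(|Y|-1).$$
Together with (3), this forces $Y=\{i\}$, so that $w(Z\cup\{i\})<w(Z)+1$. By submodularity,
$$w(Z\cup Y)\le w(Z)+|Y|\quad\text{for } Y\subseteq W.\tag{4}$$

Let $U=\{i\in W: c_i^*>c_i\}$. Then $c^*(Z\cup U)>c(Z\cup U)$, so (1) and (4) give $\frac9{10}|Z|-w(Z)<\frac1{10}|U|$. By the first inequality of (3),
$$|Z|-w(Z)\le2\bigl(\tfrac9{10}|Z|-w(Z)\bigr)<\tfrac15|U|.\tag{5}$$

We claim that $|I|\ge|U|$. The argument is a greedy count, in the spirit of the factor $2$ that Cevallos and Stewart [2020] obtain for maximin support. After Step 3, the machines of $T=U\setminus I$ are blocked within $W$. Applying (2) at that moment gives a set $Y$ with $T\subseteq Y\subseteq W$ and
$$w(Y)-|I\cap Y|\le|T|+\tfrac12|Y\setminus T|.$$
With $R=U\cap Y$, submodularity and (1), (3), (4) yield
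$$w(Y)\ge w(R)+w(Z\cup Y)-w(Z\cup R)\ge\tfrac9{10}|R|+\tfrac45|Y|.$$
It follows that
$$\tfrac9{10}|R|+\tfrac45|Y|-|I\cap Y|-|T|-\tfrac12|Y\setminus T|\le0.$$
A machine of $T$ contributes $7/10$ to the left-hand side, and a machine of $Y\cap(I\setminus U)$ contributes $-7/10$. Every other machine of $Y$ contributes $1/5$ or $3/10$. Hence $|U\setminus I|\le|I\setminus U|$, which proves the claim.

Let $c'$ be the vector after Step 4. Applying (2) to $c'$ with $T=Z$ gives a set $Y\subseteq W$ with
$$w(Z\cup Y)+c(Z)-c'(Z)-|I\cap Y|\le|Z|+\tfrac12|Y|.$$
By (3), this implies $c(Z)-c'(Z)\le|Z|-w(Z)+\frac7{10}|I|$. Using (5) and the claim, we conclude that
$$c'(M)-c(M)\ge\tfrac3{10}|I|-(|Z|-w(Z))>\tfrac3{10}|U|-\tfrac15|U|\ge0.\qquad\square$$

To apply the lemma, fix a deadline $d$. Let $f(X)$ be the largest number of jobs that can be given short assignments to machines in $X$, with at most $\lfloor d/p\rfloor$ on each machine. This is the rank function of a polymatroid. It can be evaluated, and each base can be realized by short assignments, by a maximum flow computation. Take $\theta=d/q$ and $\eta=(q-p)/q$. Let $a$ be the base from Lemma 2, and put $c_i=\lfloor\theta+\frac9{10}+\eta a_i\rfloor$.

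If some schedule meets the deadline, then its vector of numbers of short assignments is dominated by a base $a^*$, and $\sum_i\lfloor\theta+\eta a_i^*\rfloor\ge n$. So if $c(M)<n$, no schedule meets the deadline.

If $c(M)\ge n$, realize $a$ by short assignments. Since $pa_i\le d$, we have $a_i\le c_i$, and the remaining jobs can be distributed so that machine $i$ has at most $c_i$ jobs in all. Its load is then at most $qc_i-(q-p)a_i\le d+9q/10$.

This is a relaxed decision procedure in the sense of Lenstra, Shmoys, and Tardos [1987]. Binary search over the integers in $[0,nq]$ finds a deadline at which it succeeds and which does not exceed the optimum. This establishes the following theorem.

**THEOREM 3.** *For instances with all $p_{ij}\in\{p,q\}$, where $p<q$, there is a polynomial algorithm with absolute error at most $9q/10$. The numbers $p$ and $q$ may be part of the input.*

We do not believe that $9/10$ is the right constant. A lower bound follows directly from the hardness of maximum coverage.

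**THEOREM 4.** *For every $\epsilon\in(0,1/e)$ and every sufficiently large integer $t$, the number $(1/e-\epsilon)t$ is a hard gap for $\{t-1,t\}$.*

*Proof.* The construction of Feige [1998, Section 5] shows that for every $\delta>0$ there is an $\ell$ for which the following is $NP$-hard. Given $m\ge k$ subsets of size $\ell$ of a set of $k\ell$ elements, distinguish the case that $k$ of them partition the set from the case that any $k$ of them cover at most a fraction $1-1/e+\delta$ of it.

Take $\delta=\epsilon/2$, $h=\lfloor t/\ell\rfloor$, and $L=h\ell$. Create a machine for each subset. Create $h$ jobs for each element, which are short exactly on the subsets containing it. Add $(m-k)(L-1)$ dummy jobs that are short nowhere, and let $d=L(t-1)$. Since $(L-1)t\le d$, a partition gives a schedule with makespan $d$.

Let $g=(1/e-\epsilon)t$, and consider a schedule with makespan at most $d+g$. As $g<t-1$, no machine has more than $L$ jobs. There are $m(L-1)+k$ jobs, so at least $k$ machines have exactly $L$, and on each of them at least $L-g$ are short. The subsets of $k$ such machines cover at least a fraction $1-g/L$ of the elements. For large $t$ this exceeds $1-1/e+\delta$. □

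## 5. ARBITRARY SETS OF PROCESSING TIMES

It remains to treat all sets $S$. For coprime $p$ and $q$, Lenstra, Shmoys, and Tardos reduce from $q$-dimensional matching and use a divisibility argument, which depends on the deadline being met exactly. We keep their element jobs and dummy jobs, but start from 3-dimensional matching and replace each element by a bundle of jobs. Chakrabarty, Khanna, and Li [2015] used bundles in this way for restricted assignment with one very small job size. Here the size of a bundle depends on how close $p/q$ is to $0$, $1/2$, or $1$.

**THEOREM 5.** *If $p<q$ and $q\ne2p$, then $q/30$ is a hard gap for $\{p,q\}$.*

*Proof.* Let $\rho=(q-p)/q$, and put
$$(\mu,\lambda)=\begin{cases}(1,0)&\text{if }\rho\le1/3,\\(2,1)&\text{if }1/3<\rho<2/3,\\(1,1)&\text{if }\rho\ge2/3.\end{cases}$$
Then $\zeta=\mu\rho-\lambda$ satisfies $0<|\zeta|\le1/3$. Let $\gamma\in\{1,-1\}$ be its sign. Let $k$ be the largest odd integer with $3k|\zeta|\le1$, so that $|\zeta|>1/(3k+6)$. Considering $k=1$ and $k\ge3$ separately, we obtain
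$$\lceil k/3\rceil\,|\zeta|>\tfrac1{15}.\tag{6}$$
Since $k$ is odd, $b=3k-(3k\lambda+\gamma)/\mu$ is a positive integer. It satisfies
$$\mu\Bigl(\frac{3kp}{q}-b\Bigr)=\gamma\,(1-3k|\zeta|).\tag{7}$$
Let $d=\max\{3kp,\,bq\}$. By (7), $d=3kp$ if $\gamma=1$, and $d=bq$ if $\gamma=-1$.

Take an instance of 3-dimensional matching with $3N$ elements and $m\ge N$ triples, in which no element occurs in more than three triples. Deciding whether $N$ of the triples cover all elements is $NP$-complete [Garey and Johnson 1979]. Create a machine for each triple. Create $k$ jobs for each element, which are short exactly on the triples containing it. Add $(m-N)b$ dummy jobs that are short nowhere.

If there is a matching, give each of its machines the $3k$ jobs of its elements, and give each other machine $b$ dummy jobs. The makespan is at most $d$.

Conversely, consider a schedule with makespan at most $d+q/30$. Let machine $i$ have $c_i$ jobs, $a_i$ of them short, and define the integer $z_i=\mu(c_i-b)-\lambda a_i$. Multiplying the bound on its load by $\mu/q$ gives
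$$z_i\le\mu(d/q-b)+\zeta a_i+\tfrac1{15}.\tag{8}$$
Let $u=3kN-\sum_ia_i$ be the number of element jobs whose assignment is not short. Since $\sum_i(c_i-b)=N(3k-b)$, we have
$$\sum_i z_i=\gamma N+\lambda u.\tag{9}$$

Suppose first that $\gamma=1$. By (7) and (8), $z_i\le1-\zeta(3k-a_i)+\frac1{15}$. Hence $z_i\le1$, and by (6), equality requires $3k-a_i<k/3$. By (9), equality holds for at least $N$ machines. Each of them has more than half of the jobs of each of its three elements. Their triples are therefore disjoint and form a matching.

Suppose next that $\gamma=-1$, so that $\lambda=1$. Now (8) reads $z_i\le\frac1{15}-|\zeta|a_i$. Hence $z_i\le0$, and by (6), $z_i\le-1$ whenever $a_i\ge k/3$. Let $H$ be the set of machines with $a_i\ge k/3$. By (9), $u\le N-|H|$. An element that lies in no triple of $H$ has fewer than $k/3$ of its jobs on each of its at most three machines, so it contributes at least $1$ to $u$. Thus $u\ge3(N-|H|)\ge3u$, which gives $u=0$. The triples of $H$ then cover all elements, and there are at most $N$ of them. □

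Any set $S$ that is not contained in $\{t/2,t\}$ has an element $p<t$ with $t\ne2p$, so Theorem 5 applies to it. Combining our results with the algorithms of Lenstra, Shmoys, and Tardos gives the following classification.

**COROLLARY 2.** *Assume that $P\ne NP$. For a finite set $S$ of positive integers with largest element $t$, let $\operatorname{err}(S)$ be the smallest absolute error of a polynomial algorithm for the instances with all $p_{ij}\in S$.*

*(a) If $S\subseteq\{t/2,t\}$, then $\operatorname{err}(S)=0$. Otherwise $t/30<\operatorname{err}(S)\le t$.*

*(b) The supremum of $\operatorname{err}(S)/t$ over the sets with two elements lies between $1/e$ and $9/10$.*

*(c) The supremum of $\operatorname{err}(S)/t$ over the sets with three elements equals $1$.*

The exact value of the supremum in (b) remains open, as does the best constant in (a).
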